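\documentclass[11pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,mathrsfs,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\Fb}{\bar F}
\newcommand{\la}{\lambda}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\Pp}{{\rm P}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\lab}{\bs{\la}}
\newcommand{\pb}{\bs{p}}
\newcommand{\sv}{\bs{s}}
\newcommand{\rb}{\bs{r}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\maj}{\overset{\rm m}{\preceq}}
\newcommand{\wsup}{\overset{\rm w}{\preceq}}
\newcommand{\wsub}{\preceq_{\rm w}}
\newcommand{\lst}{\leq_{\rm st}}
\newcommand{\dom}{\trianglelefteq}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{Stochastic comparisons of the largest claim amounts from portfolios of any size with interdependent severities and interdependent occurrences}
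\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Y_i=I_{p_i}X_{\la_i}$, $i=1,\ldots,n$, be the claim amounts in a portfolio. The severities $X_{\la_i}$ have a copula $C$ and survival functions that are decreasing and convex in the parameter. The Bernoulli occurrences $I_{p_i}$ have a copula $D$ and are independent of the severities. We compare two such portfolios, which may share arbitrary policies. On the remaining policies, we assume that $\pb$ and $\lab$ are oppositely ordered, that $\pb$ weakly submajorizes $\pb^*$, and that $\lab$ weakly supermajorizes $\lab^*$ in a weighted sense. We prove that the largest claim amounts are stochastically ordered if $C$ and $D$ are Schur-concave and their $(n-1)$-dimensional margins are concave in each argument. When one of the copulas is the independence copula, this condition on the other is also necessary for all these comparisons to hold. For $n=2$, our result removes the positive quadrant dependence assumed by Nadeb, Torabi and Dolati, while for $n=3$ their assumptions are shown to be insufficient. We also obtain the corresponding results for the sum of the survival functions of the $k$ largest claims, $k<n$.
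\end{abstract}

\noindent{\bf Keywords} Copula, Dependent occurrences, Largest claim amounts, Majorization, Stochastic ordering.

\section{Introduction}
Consider $n\geq 2$ policies over one insurance period. The Bernoulli variable $I_{p_i}$, with mean $p_i$, records whether the $i$th policy produces a claim. The non-negative variable $X_{\la_i}$, with survival function $\Fb(x;\la_i)$, is the severity of that claim. The vector of occurrences is independent of the vector of severities, and the insurer pays $Y_i=I_{p_i}X_{\la_i}$. We write $Y_{1:n}\leq\ldots\leq Y_{n:n}$ for the ordered claim amounts of the portfolio $\bs Y=(Y_1,\ldots,Y_n)$, and $\bs Y^*$ for a second portfolio with parameters $\pb^*$ and $\lab^*$.

Several reinsurance covers depend only on the largest claim, or on the few largest claims. A stochastic comparison of these claims ranks the net premiums of such covers without computing them. General references are \citet{ss} for stochastic orders, \citet{moa} for majorization and \citet{nel} for copulas.

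The effect of heterogeneity on $Y_{n:n}$ has been studied by, among others, \citet{bar17}, \citet{bzz}, \citet{zcz}, \citet{bar20}, \citet{dk} and \citet{das}. In particular, \citet{bzz} treated any number of independent policies with $\Fb(x;\la)$ decreasing and convex in $\la$. For the same marginal model, \citet[Theorem 3.3]{ntd} allowed the severities to have a copula $C$, with $n=2$ and independent occurrences. They proved that
\begin{equation}\label{old}
(h(p_1^*),h(p_2^*))\maj(h(p_1),h(p_2))\ \text{ and }\ \lab^*\wsup\lab\quad\Longrightarrow\quad Y^*_{2:2}\lst Y_{2:2}.
\end{equation}
Here $h$ is positive, differentiable, strictly increasing and concave, with a log-concave inverse, and the two parameter vectors are oppositely ordered in each portfolio. The copula is positively quadrant dependent (PQD) and satisfies $\partial_1C\geq\partial_2C$ for $v_1\leq v_2$. Their proof also uses symmetry of $C$ to relabel the policies, and with symmetry the last condition is Schur-concavity.

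Further sufficient conditions under dependence were given by \citet{tn}, \citet{zyz} and \citet{panja}, and by \citet{ig} for Archimedean parallel systems under shocks. The results of \citet{tor} cover any $n$ and any Schur-concave copula when all $p_i=1$. For aggregate claims with dependent occurrences and dependent severities, see \citet{zlc}. These works use a variety of assumptions, and we do not claim to contain each of their statements. We know of no earlier determination of the copulas for which a comparison of the type \eqref{old} holds with $n$ policies.

In this paper, the occurrences have a copula $D$ of their own, and $\Fb(x;\la)$ is decreasing and convex in $\la$. The parameters are compared by a relation $\dom$ (Definition \ref{dorder}), which is implied by the hypotheses of \eqref{old}. It allows arbitrary common policies, and it requires opposite ordering only among the other policies of the dominating portfolio. Theorem \ref{tmain} shows that $(\pb^*,\lab^*)\dom(\pb,\lab)$ implies $Y^*_{n:n}\lst Y_{n:n}$ whenever each of $C$ and $D$ is
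\begin{quote}
\emph{Schur-concave, with $(n-1)$-dimensional margins that are concave in each argument.}
\end{quote}
Theorem \ref{tconv} shows that, when one of the copulas is the independence copula, this condition on the other is necessary for the implication to hold for all such models. For $n=2$, Schur-concavity of both copulas is necessary and sufficient, so PQD plays no role. For $n=3$, Example \ref{ex3} shows that the direct analogue of \eqref{old} is false. Both theorems are proved, more generally, for the sum of the survival functions of the $k$ largest claims, $1\leq k<n$, with a class of copulas that depends on $k$.

Section \ref{sec2} contains the definitions and the auxiliary lemmas. In Section \ref{sec3}, we change first the occurrence probabilities, then the severities, and then both. The converse, some special models and the examples follow.

\section{Basic definitions and auxiliary lemmas}\label{sec2}
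The words increasing and decreasing are used in the weak sense. We write $a_+=\max(a,0)$, $\ind\{\cdot\}$ for an indicator, and $\Pi$ for the independence copula. For $S\subseteq\{1,\ldots,n\}$, the vector $\sv_S$ equals $\sv$ on $S$ and zero elsewhere. Throughout, $k$ is an integer with $1\leq k\leq n-1$.

\begin{definition}
We write $X\lst X'$ if $\Pp(X>x)\leq\Pp(X'>x)$ for all $x$. For two portfolios, we write $\bs Y^*\leq_k\bs Y$ if
\[
\sum_{j=1}^k\Pp(Y^*_{n-j+1:n}>x)\leq\sum_{j=1}^k\Pp(Y_{n-j+1:n}>x)\quad\text{for all }x\geq0.
\]
\end{definition}
Thus $\bs Y^*\leq_1\bs Y$ means $Y^*_{n:n}\lst Y_{n:n}$. In general, $\leq_k$ is the usual stochastic order for a claim drawn at random from the $k$ largest. It therefore orders $\E\sum_{j\leq k}g(Y_{n-j+1:n})$ for every increasing $g\geq0$, and in particular the net premium for covering the $k$ largest claims.

\begin{definition}
For $\bs x,\bs y\in\R^m$, we write
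\begin{itemize}
\item[(i)] $\bs x\wsub\bs y$ if, for each $j$, the sum of the $j$ largest entries of $\bs x$ is at most that of $\bs y$;
\item[(ii)] $\bs x\wsup\bs y$ if, for each $j$, the sum of the $j$ smallest entries of $\bs x$ is at least that of $\bs y$;
\item[(iii)] $\bs x\maj\bs y$ if both relations hold.
\end{itemize}
A function $\phi$ is Schur-convex if $\bs x\maj\bs y$ implies $\phi(\bs x)\leq\phi(\bs y)$, and Schur-concave if $-\phi$ is Schur-convex. Such functions are symmetric.
\end{definition}

\begin{lemma}[\citealp{moa}, 2.B.1, 3.A.4 and 5.A.2]\label{lmoa}
\mbox{}
\begin{itemize}
\item[\rm(i)] If $\bs x\maj\bs y$, then $\bs x$ is obtained from $\bs y$ in finitely many steps, each replacing two entries $(a,b)$ by $(ta+(1-t)b,(1-t)a+tb)$ with $t\in[0,1]$.
\item[\rm(ii)] A symmetric, continuously differentiable $\phi$ on $[0,1]^m$ is Schur-convex if and only if $\partial_1\phi\geq\partial_2\phi$ whenever $x_1\geq x_2$.
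\item[\rm(iii)] Let $g$ be convex. If $g$ is increasing and $\bs x\wsub\bs y$, or if $g$ is decreasing and $\bs x\wsup\bs y$, then $(g(x_i))_i\wsub(g(y_i))_i$.
\end{itemize}
\end{lemma}

A family $\Fb(\cdot\,;\la)$ of survival functions of non-negative variables, indexed by an interval, is called \emph{admissible} if $\Fb(x;\la)$ is decreasing and convex in $\la$ for each $x\geq0$. The parameters will be compared as follows.

\begin{definition}\label{dorder}
Let $\pb,\pb^*\in[0,1]^n$. We write $(\pb^*,\lab^*)\dom(\pb,\lab)$ if there is a non-empty set $M\subseteq\{1,\ldots,n\}$ such that
\begin{itemize}
\item[(i)] $(p_i^*,\la_i^*)=(p_i,\la_i)$ for $i\notin M$;
\item[(ii)] $(p_i-p_j)(\la_i-\la_j)\leq0$ for $i,j\in M$;
\item[(iii)] $(p_i^*)_{i\in M}\wsub(p_i)_{i\in M}$;
\item[(iv)] $\sum_{i\in M}p_i^*(t-\la_i^*)_+\leq\sum_{i\in M}p_i(t-\la_i)_+$ for all $t\in\R$.
\end{itemize}
\end{definition}
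Condition (iv) is a weak form of the classical weighted majorization; see \citet[Chapter 14]{moa}. The next lemma shows that the usual hypotheses imply (iii) and (iv).

\begin{lemma}\label{lsep}
Let all vectors be restricted to $M$.
\begin{itemize}
\item[\rm(a)] Condition {\rm(iii)} holds if $h(\pb^*)\wsub h(\pb)$ for a continuous, strictly increasing, concave $h$, or if $h(\pb^*)\wsup h(\pb)$ for a continuous, strictly decreasing, convex $h$.
\item[\rm(b)] Conditions {\rm(ii)} and {\rm(iii)}, together with $\lab^*\wsup\lab$, imply {\rm(iv)}.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), apply Lemma \ref{lmoa}(iii) to the convex function $h^{-1}$. For (b), put $g_i=(t-\la_i)_+$ and $g_i^*=(t-\la_i^*)_+$. The same lemma gives $\bs g^*\wsub\bs g$. Let brackets denote decreasing rearrangements. The rearrangement inequality, two summations by parts and (ii) give
\[
\sum p_i^*g_i^*\leq\sum p^*_{[i]}g^*_{[i]}\leq\sum p^*_{[i]}g_{[i]}\leq\sum p_{[i]}g_{[i]}=\sum p_ig_i.\qedhere
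\]
\end{proof}

We now specify the dependence. Let $\bs V$ and $\bs W$ be independent random vectors such that $\bs1-\bs V$ and $\bs1-\bs W$ have the copulas $C$ and $D$ as their distribution functions. A portfolio \emph{with copulas $(C,D)$} is given by
\[
X_{\la_i}=F^{-1}(1-V_i;\la_i),\qquad I_{p_i}=\ind\{W_i<p_i\},
\]
where $F^{-1}$ is the quantile function. Independent occurrences correspond to $D=\Pi$. For $\pb,\sv\in[0,1]^n$, define
\[
K_C(\sv)=\E\min\Big(k,\sum_{i=1}^n\ind\{V_i<s_i\}\Big),\qquad
\Phi(\pb,\sv)=\E\min\Big(k,\sum_{i=1}^n\ind\{W_i<p_i,\,V_i<s_i\}\Big),
\]
and define $K_D$ in the same way from $\bs W$. The function $\Phi$ is increasing in every argument. Counting the claims above $x\geq0$, and conditioning on the occurrences, we get
\begin{align}
\sum_{j=1}^k\Pp(Y_{n-j+1:n}>x)&=\Phi\big(\pb,(\Fb(x;\la_1),\ldots,\Fb(x;\la_n))\big),\label{tail}\\
\Phi(\pb,\sv)&=\E K_C(I_{p_1}s_1,\ldots,I_{p_n}s_n).\label{cond}
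\end{align}
The roles of $(C,\sv)$ and $(D,\pb)$ in $\Phi$ can be interchanged. We shall also use the identity
\begin{equation}\label{min}
\min(k,N+\xi_1+\xi_2)=\min(k,N)+(\xi_1+\xi_2)\ind\{N<k\}-\xi_1\xi_2\ind\{N=k-1\},
\end{equation}
valid for integers $N\geq0$ and $\xi_1,\xi_2\in\{0,1\}$. It shows that $K_C$ is submodular: its increments in one argument are decreasing in each of the others.

\begin{definition}\label{dclass}
An $n$-dimensional copula $C$ belongs to $\CC_{n,k}$ if
\begin{itemize}
\item[(i)] $K_C$ is Schur-convex;
\item[(ii)] $K_C(z,0,\rb)$ is convex in $z$ for every $\rb\in[0,1]^{n-2}$.
\end{itemize}
\end{definition}
For $k=1$ we have $K_C(\sv)=1-C(\bs1-\sv)$. Hence \emph{$\CC_{n,1}$ consists of the Schur-concave copulas whose $(n-1)$-dimensional margins are concave in each argument.} In particular, $\CC_{2,1}$ is the class of all Schur-concave bivariate copulas. Each class $\CC_{n,k}$ is closed under mixtures.

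\begin{lemma}\label{lsym}
Every $C\in\CC_{n,k}$ is symmetric.
\end{lemma}
\begin{proof}
The sum $\sum_S(-1)^{n-|S|}\min(k,\sum_{i\in S}\ind\{V_i<s_i\})$ vanishes unless all the indicators equal one. In that case it is the $n$th forward difference of $j\mapsto\min(k,j)$ at zero. The second difference of this sequence is $-\ind\{j=k-1\}$, and so
\[
\sum_S(-1)^{n-|S|}K_C(\sv_S)=(-1)^{n-k}\binom{n-2}{k-1}\Pp(V_1<s_1,\ldots,V_n<s_n).
\]
The left side is symmetric in $\sv$, and the binomial coefficient is not zero.
\end{proof}

A symmetric copula is positively dependent through stochastic ordering (PDS; see \citealp{bss}) if $\Pp((V_2,\ldots,V_n)\in G\mid V_1=v)$ is increasing in $v$ for every upper set $G$. Replacing $\bs V$ by $\bs1-\bs V$ gives the same notion. For the related notion of componentwise concavity of bivariate copulas, see \citet{dp}.

\begin{lemma}\label{lpds}
A symmetric PDS copula belongs to $\CC_{n,k}$ for every $k$.
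\end{lemma}
\begin{proof}
We have
\[
K_C(\sv)=K_C(0,s_2,\ldots,s_n)+\int_0^{s_1}\Pp\Big(\sum_{j\geq2}\ind\{V_j<s_j\}<k\,\Big|\,V_1=v\Big)\,{\rm d}v.
\]
The integrand is increasing, so $K_C$ is convex in each argument. Fix the last $n-2$ arguments, and let $a<b$ and $0<e\leq(b-a)/2$. Submodularity and convexity give
\[
K_C(a+e,b-e)-K_C(a,b-e)\leq K_C(a+e,a)-K_C(a,a)\leq K_C(b,a)-K_C(b-e,a).
\]
By symmetry, $K_C(a+e,b-e)\leq K_C(a,b)$. Now apply Lemma \ref{lmoa}(i).
\end{proof}

Two standard families are PDS. The first consists of the equicorrelated Gaussian copulas with correlation $\varrho\geq0$, including $\Pi$: conditioning one normal coordinate on the value $z$ shifts the others by $\varrho z$. The second consists of the Archimedean copulas $\psi(\sum\psi^{-1}(v_i))$ in which $\psi$ is the Laplace transform of a positive variable $\Theta$, such as the Clayton and Frank copulas with positive parameter and the Gumbel--Hougaard copulas. Here $1-V_i=\psi(E_i/\Theta)$ with independent standard exponential $E_i$ \citep{mo}. Given $E_1/\Theta=x$, the law of $\Theta$ is reweighted by $\theta e^{-\theta x}$, so it is stochastically decreasing in $x$. This gives the PDS property.

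The following lemma allows us to differentiate without assuming any smoothness.

\begin{lemma}\label{lbern}
Every $C\in\CC_{n,k}$ is a uniform limit of polynomial copulas in $\CC_{n,k}$.
\end{lemma}
\begin{proof}
Let $C_\ell$ be the Bernstein polynomial of $C$ of degree $\ell$ in each variable. It is a copula, and $C_\ell\to C$ uniformly; see \citet{tay}. Any function of the indicators $\ind\{V_i\geq s_i\}$ is a multilinear polynomial in them. Thus $K_C(\sv)$ is a linear combination of the values $C(\bs1-\sv_S)$, with coefficients that do not depend on $C$ or $\sv$. It follows that
\[
K_{C_\ell}(\sv)=\E K_C(L_1/\ell,\ldots,L_n/\ell),
\]
where the $L_i\sim{\rm Bin}(\ell,s_i)$ are independent. If $s_2=0$, then $L_2=0$. Since univariate Bernstein polynomials preserve convexity, Definition \ref{dclass}(ii) holds for $C_\ell$.

Put $\kappa(a,b)=\E K_C(a/\ell,b/\ell,L_3/\ell,\ldots,L_n/\ell)$, and
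\begin{align*}
\gamma(a,b)&=\kappa(a+1,b)-\kappa(a,b+1),\\
\omega(a,b)&=\kappa(a+1,b)+\kappa(a,b+1)-\kappa(a,b)-\kappa(a+1,b+1).
\end{align*}
For independent $L_i'\sim{\rm Bin}(\ell-1,s_i)$, differentiation gives
\[
(\partial_1-\partial_2)K_{C_\ell}(\sv)=\ell\,\E\big[\gamma(L_1',L_2')+(s_1-s_2)\,\omega(L_1',L_2')\big].
\]
Submodularity gives $\omega\geq0$, and Schur-convexity gives $\gamma(a,b)=-\gamma(b,a)\geq0$ for $a\geq b$. If $s_1\geq s_2$ and $a\geq b$, then $\Pp(L_1'=a,L_2'=b)\geq\Pp(L_1'=b,L_2'=a)$. So the expectation is non-negative for $s_1\geq s_2$, and Lemma \ref{lmoa}(ii) applies.
\end{proof}

The last lemma describes how $\Phi$ depends on two of the policies.

\begin{lemma}\label{lpair}
Let $C,D\in\CC_{n,k}$ be polynomials, and fix $(p_j,s_j)$ for $j\geq3$. As a function of $(p_1,p_2)$ and $(s_1,s_2)=(z_1,z_2)$,
\begin{equation}\label{dec}
\Phi={\rm const}+A(p_1,z_1)+A(p_2,z_2)-B(p_1,p_2;z_1,z_2),
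\end{equation}
where $A$ and $B$ are polynomials with the following properties:
\begin{itemize}
\item[\rm(a)] $B(p_1,p_2;\cdot,\cdot)$ is the distribution function of a finite symmetric measure on $[0,1]^2$, which has a density;
\item[\rm(b)] $\alpha(p,z)=p^{-1}\partial_zA(p,z)$ is increasing in $p\in(0,1]$;
\item[\rm(c)] $A(p_2,z_1)+A(p_2,z_2)-B(p_1,p_2;z_1,z_2)$ is Schur-convex in $(z_1,z_2)$;
\item[\rm(d)] $A(p_1,z_2)+A(p_2,z_2)-B(p_1,p_2;z_1,z_2)$ is Schur-convex in $(p_1,p_2)$.
\end{itemize}
Moreover, $\partial_{z_1}\partial_{z_2}\Phi\leq0$, and
\begin{equation}\label{grad}
p_1^{-1}\partial_{z_1}\Phi\geq p_2^{-1}\partial_{z_2}\Phi\geq0\quad\text{whenever }p_1\geq p_2>0\text{ and }z_1\geq z_2.
\end{equation}
\end{lemma}
\begin{proof}
Let $N=\sum_{j\geq3}\ind\{W_j<p_j,V_j<s_j\}$, and set
\begin{align*}
A(p,z)&=\Pp(W_1<p,\ V_1<z,\ N<k),\\
B(p_1,p_2;z_1,z_2)&=\Pp(W_1<p_1,\ W_2<p_2,\ V_1<z_1,\ V_2<z_2,\ N=k-1).
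\end{align*}
By Lemma \ref{lsym} and the independence of $\bs V$ and $\bs W$, we may exchange $V_1$ with $V_2$, or $W_1$ with $W_2$, without changing the joint law. This gives (a) and, together with \eqref{min}, it gives \eqref{dec}.

Put $\rb=(s_j\ind\{W_j<p_j\})_{j\geq3}$, and
\[
a(z)=\Pp(V_1<z,N<k\mid\bs W),\qquad b(z_1,z_2)=\Pp(V_1<z_1,V_2<z_2,N=k-1\mid\bs W).
\]
By \eqref{min},
\begin{align*}
a(z)&=K_C(z,0,\rb)-K_C(0,0,\rb),\\
a(z_1)+a(z_2)-b(z_1,z_2)&=K_C(z_1,z_2,\rb)-K_C(0,0,\rb).
\end{align*}
By Definition \ref{dclass}, both $a(z_1)+a(z_2)$ and $a(z_1)+a(z_2)-b(z_1,z_2)$ are Schur-convex. The function in (c) equals
\[
\E\Big[\ind\{W_2<p_2\}\big(a(z_1)+a(z_2)-\ind\{W_1<p_1\}\,b(z_1,z_2)\big)\Big],
\]
which proves (c).

Conditioning on $\bs V$ instead proves (d). It also shows that $\tilde a(p)=\Pp(W_1<p,N<k\mid\bs V)$ is convex, with $\tilde a(0)=0$. Hence, for $z<z'$,
\[
p^{-1}\big(A(p,z')-A(p,z)\big)=\E\big[\ind\{z\leq V_1<z'\}\,\tilde a(p)/p\big]
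\]
is increasing in $p$. This proves (b).

By (a), $\partial_{z_1}B\geq0$ and $\partial_{z_1}\partial_{z_2}\Phi=-\partial_{z_1}\partial_{z_2}B\leq0$. Finally, let $p_1\geq p_2>0$ and $z_1\geq z_2$. Using first (c) with Lemma \ref{lmoa}(ii), and then (b), we obtain
\[
\frac{\partial_{z_2}\Phi}{p_2}\leq\alpha(p_2,z_1)-\frac{\partial_{z_1}B}{p_2}\leq\alpha(p_1,z_1)-\frac{\partial_{z_1}B}{p_1}=\frac{\partial_{z_1}\Phi}{p_1}.\qedhere
\]
\end{proof}

\section{Main results}\label{sec3}
We pass from one portfolio to the other through portfolios in which the values $s_i$ are random. Fix $m\leq n$ and the pairs $(p_i,s_i)$, $i>m$. Let $\mu_1,\ldots,\mu_m$ be finitely supported measures on $[0,1]$ with total masses $|\mu_i|\leq1$. Let $Z_1,\ldots,Z_m$ be independent with laws $\mu_i/|\mu_i|$, where $Z_i=0$ if $\mu_i=0$. Define
\[
\Psi(\mu_1,\ldots,\mu_m)=\E\,\Phi\big((|\mu_1|,\ldots,|\mu_m|,p_{m+1},\ldots,p_n),(Z_1,\ldots,Z_m,s_{m+1},\ldots,s_n)\big).
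\]
For $C,D\in\CC_{n,k}$, this is a symmetric function of the measures. We say that $\mu$ \emph{lies above} $\nu$ if no atom of $\mu$ is smaller than an atom of $\nu$.

The first two theorems are inequalities between finite linear combinations of values of $\Phi$. By \eqref{cond} and Lemma \ref{lbern}, we may and do assume in their proofs that $C$ and $D$ are polynomials.

We begin with a change in the occurrence probabilities.

\begin{theorem}\label{tp}
Let $C,D\in\CC_{n,k}$, and let $\mu_i$ and $\nu_i$, $i=1,\ldots,m$, be measures as above. Suppose that
\begin{itemize}
\item[\rm(i)] $\sum_i\mu_i=\sum_i\nu_i$;
\item[\rm(ii)] for $i<j$, $|\nu_i|\geq|\nu_j|$ and $\nu_i$ lies above $\nu_j$.
\end{itemize}
Then
\[
(|\mu_1|,\ldots,|\mu_m|)\maj(|\nu_1|,\ldots,|\nu_m|)\ \Longrightarrow\ \Psi(\mu_1,\ldots,\mu_m)\leq\Psi(\nu_1,\ldots,\nu_m).
\]
\end{theorem}
\begin{proof}
The case $m=1$ is trivial. Let $m=2$, and write $p_i=|\mu_i|$ and $q_i=|\nu_i|$. Then $q_2\leq p_i\leq q_1$ for $i=1,2$. If $p_1p_2=0$, the two pairs of measures agree up to order, so assume $p_1,p_2>0$. Let $T_1,T_2$ be the independent variables associated with $\nu_1,\nu_2$. For $v\in[0,1]$, put $\theta_i(v)=\Pp(Z_i>v)$ and $\eta_i(v)=\Pp(T_i>v)$. By (i),
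\begin{equation}\label{mass}
p_1\theta_1+p_2\theta_2=q_1\eta_1+q_2\eta_2,\qquad p_1+p_2=q_1+q_2.
\end{equation}
If $\eta_2(v)>0$, then $\eta_1(v)=1$ by (ii), and \eqref{mass} gives
\[
p_i(1-\theta_i(v))\leq q_2(1-\eta_2(v))\leq p_i(1-\eta_2(v)).
\]
Hence $d_i=\theta_i-\eta_2$ is non-negative everywhere, for $i=1,2$. With $d=\eta_1-\eta_2$, \eqref{mass} yields
\begin{equation}\label{dd}
q_1d=p_1d_1+p_2d_2,\qquad\text{and so}\qquad d\leq d_1+d_2.
\end{equation}

Let $\langle f,g\rangle$ be the integral of $f(v)g(v')$ with respect to the measure in Lemma \ref{lpair}(a). This bilinear form is symmetric, and it is non-negative on non-negative functions. Therefore
\begin{align}
\E B(p_1,p_2;Z_1,Z_2)&=\langle\eta_2+d_1,\eta_2+d_2\rangle\geq\langle\eta_2+d_1+d_2,\eta_2\rangle\nonumber\\
&\geq\langle\eta_1,\eta_2\rangle=\E B(p_1,p_2;T_1,T_2).\label{b1}
\end{align}
Lemma \ref{lpair}(d) gives
\begin{equation}\label{b2}
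\sum_{i=1}^2A(q_i,T_2)-B(q_1,q_2;T_1,T_2)\geq\sum_{i=1}^2A(p_i,T_2)-B(p_1,p_2;T_1,T_2).
\end{equation}
Combining \eqref{dec}, \eqref{b1} and \eqref{b2}, and then using \eqref{dd} and Lemma \ref{lpair}(b), we get
\begin{align*}
\Psi(\nu_1,\nu_2)-\Psi(\mu_1,\mu_2)
&\geq\E\big[A(q_1,T_1)-A(q_1,T_2)\big]-\sum_{i=1}^2\E\big[A(p_i,Z_i)-A(p_i,T_2)\big]\\
&=\int_0^1\Big[q_1\alpha(q_1,v)\,d(v)-\sum_{i=1}^2p_i\alpha(p_i,v)\,d_i(v)\Big]{\rm d}v\\
&=\sum_{i=1}^2\int_0^1p_id_i(v)\big[\alpha(q_1,v)-\alpha(p_i,v)\big]{\rm d}v\geq0.
\end{align*}

Now let $m>2$. Consider the following operation: add two of the measures, and split the sum into an upper and a lower part, the mass of the upper part being at most one and at least the larger of the two original masses. Conditioning on the other $Z_j$ and using the case $m=2$, we see that this operation does not decrease $\Psi$.

By Lemma \ref{lmoa}(i), read backwards, finitely many such operations and a permutation produce measures with masses $|\nu_1|,\ldots,|\nu_m|$. Keeping these masses, apply the operation to the pairs $(1,2),(1,3),\ldots,(1,m)$, always putting the upper part first. The smallest atom of the first measure never decreases in these steps, so at the end this measure lies above all the others. Repeat with $(2,3),\ldots,(2,m)$, and so on. The result satisfies (i) and (ii). A decomposition with these properties and given masses is unique, so the result is $(\nu_1,\ldots,\nu_m)$.
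\end{proof}

Next, we keep the occurrence probabilities and change the severities.

\begin{theorem}\label{ts}
Let $C,D\in\CC_{n,k}$, $p_1\geq\ldots\geq p_m>0$ and $s_1\geq\ldots\geq s_m$. Put $P_0=0$, $P_i=p_1+\cdots+p_i$ and $J_i=(P_{i-1},P_i]$, and let $Q=s_i$ on $J_i$. Let $Q^*:(0,P_m]\to[0,1]$ be a decreasing step function such that
\[
\Delta(u)=\int_0^u(Q-Q^*)\geq0\quad\text{for }0\leq u\leq P_m.
\]
If $U_1,\ldots,U_m$ are independent and $U_i$ is uniform on $J_i$, then
\[
\E\,\Phi\big(\pb,(Q^*(U_1),\ldots,Q^*(U_m),s_{m+1},\ldots,s_n)\big)\leq\Phi(\pb,\sv).
\]
\end{theorem}
\begin{proof}
Put $e=Q-Q^*$ and $Q_t=(1-t)Q^*+tQ$ for $0\leq t\leq1$. Each $Q_t$ is decreasing. Let $G(t)$ be the expectation in the statement with $Q_t$ in place of $Q^*$. Since $G(1)=\Phi(\pb,\sv)$, it suffices to prove $G'(t)\geq0$.

Fix $t$. Let $R_i$ be the value of $p_i^{-1}\partial\Phi/\partial s_i$ at the random point that appears in $G(t)$, and put $\rho(u)=\E[R_i\mid U_i=u]$ for $u\in J_i$. The function $\rho$ is bounded and non-negative, and
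\[
G'(t)=\int_0^{P_m}\rho(u)e(u)\,{\rm d}u.
\]
By \eqref{grad}, $R_i\geq R_{i+1}$. Since $\partial^2\Phi/\partial s_i\partial s_j\leq0$ and $Q_t$ is decreasing, $R_i$ is increasing in $U_j$ for $j\neq i$. Let $H$ be a terminal subinterval of $J_i$, and let $H'$ be an initial subinterval of $J_{i+1}$, both of positive length. Then
\begin{align}
\E[R_i\mid U_i\in H]&\geq\E[R_i\mid U_i\in H,\,U_{i+1}\in H']\nonumber\\
&\geq\E[R_{i+1}\mid U_i\in H,\,U_{i+1}\in H']\geq\E[R_{i+1}\mid U_{i+1}\in H'].\label{avg}
\end{align}
The two extreme terms are the averages of $\rho$ over $H$ and over $H'$.

For $0\leq i<m$, let $c_i$ be the supremum of the averages of $\rho$ over the initial subintervals of $J_{i+1}$, and put $c_m=0$. The average of $\rho$ over an initial subinterval of $J_i$ is at most $c_{i-1}$. By \eqref{avg}, or by $\rho\geq0$ if $i=m$, its average over a terminal subinterval of $J_i$ is at least $c_i$. Taking the whole of $J_i$ shows that $c_{i-1}\geq c_i$.

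On $J_i$, the step function $e$ is increasing. Thus $e_+$ is a non-negative combination of indicators of terminal subintervals, and $(-e)_+$ is a non-negative combination of indicators of initial subintervals. If $\delta_i\geq0$ is the minimum of $\Delta$ on $[P_{i-1},P_i]$, then
\[
\int_{J_i}e_+=\Delta(P_i)-\delta_i,\qquad\int_{J_i}(-e)_+=\Delta(P_{i-1})-\delta_i.
\]
Consequently,
\[
\int_{J_i}\rho e\geq c_i\big(\Delta(P_i)-\delta_i\big)-c_{i-1}\big(\Delta(P_{i-1})-\delta_i\big)\geq c_i\Delta(P_i)-c_{i-1}\Delta(P_{i-1}).
\]
Summing over $i$ gives $G'(t)\geq c_m\Delta(P_m)-c_0\Delta(0)=0$.
\end{proof}

Together, the two theorems give a comparison that needs no parametric model.

\begin{theorem}\label{tps}
Let $C,D\in\CC_{n,k}$, $\pb,\pb^*,\sv,\sv^*\in[0,1]^n$ and $1\leq m\leq n$. Suppose that
\begin{itemize}
\item[\rm(i)] $(p_i^*,s_i^*)=(p_i,s_i)$ for $i>m$;
\item[\rm(ii)] $p_1\geq\ldots\geq p_m$ and $s_1\geq\ldots\geq s_m$;
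\item[\rm(iii)] $(p_1^*,\ldots,p_m^*)\wsub(p_1,\ldots,p_m)$;
\item[\rm(iv)] $\sum_{i\leq m}p_i^*(s_i^*-t)_+\leq\sum_{i\leq m}p_i(s_i-t)_+$ for all $t\in[0,1]$.
\end{itemize}
Then $\Phi(\pb^*,\sv^*)\leq\Phi(\pb,\sv)$.
\end{theorem}
\begin{proof}
Define $P_i$ and $Q$ as in Theorem \ref{ts}, and put $\sigma=\sum_{i\leq m}p_i^*\leq P_m$. If $\sigma=0$, the result follows from the monotonicity of $\Phi$. Otherwise, let $Q^*$ be the decreasing step function on $(0,\sigma]$ obtained by giving each value $s_i^*$, $i\leq m$, an interval of length $p_i^*$. For $0<u\leq\sigma$, condition (iv) with $t=Q(u)$ gives
\begin{equation}\label{lor}
\int_0^uQ^*\leq ut+\sum_{i\leq m}p_i^*(s_i^*-t)_+\leq ut+\int_0^{P_m}(Q-t)_+=\int_0^uQ.
\end{equation}
For $i\leq m$, let $q_i$ be the length of $J_i'=(P_{i-1},P_i]\cap(0,\sigma]$, and put $q_i=p_i$ for $i>m$. Then $q_1\geq\ldots\geq q_m$ and $q_i\leq p_i$. Since $q_1+\cdots+q_j=\min(P_j,\sigma)$ for $j\leq m$, condition (iii) gives $(p_1^*,\ldots,p_m^*)\maj(q_1,\ldots,q_m)$.

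Let $\mu_i$ be the mass $p_i^*$ placed at $s_i^*$, and let $\nu_i$ be the image under $Q^*$ of Lebesgue measure on $J_i'$. Then
\[
\Phi(\pb^*,\sv^*)=\Psi(\mu_1,\ldots,\mu_m)\leq\Psi(\nu_1,\ldots,\nu_m)\leq\Phi(\bs q,\sv)\leq\Phi(\pb,\sv).
\]
The first inequality is Theorem \ref{tp}. The second follows from \eqref{lor} and Theorem \ref{ts}, applied to the indices $i\leq m$ with $q_i>0$; note that $\Phi$ does not depend on $s_i$ when $q_i=0$. The third is monotonicity.
\end{proof}

We can now prove the main comparison.

\begin{theorem}\label{tmain}
Let $1\leq k<n$, and let $\bs Y$ and $\bs Y^*$ be portfolios with copulas $(C,D)$ and parameters $(\pb,\lab)$ and $(\pb^*,\lab^*)$. Suppose that
\begin{itemize}
\item[\rm(i)] the family $\Fb(\cdot\,;\la)$ is admissible;
\item[\rm(ii)] $C,D\in\CC_{n,k}$.
\end{itemize}
Then
\begin{equation}\label{new}
(\pb^*,\lab^*)\dom(\pb,\lab)\ \Longrightarrow\ \bs Y^*\leq_k\bs Y.
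\end{equation}
In particular, if {\rm(i)} holds and $C$ and $D$ are Schur-concave with $(n-1)$-dimensional margins that are concave in each argument, then $(\pb^*,\lab^*)\dom(\pb,\lab)$ implies $Y^*_{n:n}\lst Y_{n:n}$.
\end{theorem}
\begin{proof}
By Lemma \ref{lsym}, we may relabel the policies so that $M=\{1,\ldots,m\}$, $p_1\geq\ldots\geq p_m$ and $\la_1\leq\ldots\leq\la_m$. Fix $x\geq0$, and put $s_i=\Fb(x;\la_i)$ and $s_i^*=\Fb(x;\la_i^*)$. Conditions (i)--(iii) of Theorem \ref{tps} hold.

For $t\in[0,1]$, the function $g(\la)=(\Fb(x;\la)-t)_+$ is non-negative, decreasing and convex. By linear interpolation, on the finite set of the $\la_i$ and $\la_i^*$ it agrees with a function $a_0+\sum_ja_j(t_j-\la)_+$ in which all coefficients $a_j$ are non-negative. Definition \ref{dorder}(iii) and (iv) therefore give $\sum_{i\leq m}p_i^*g(\la_i^*)\leq\sum_{i\leq m}p_ig(\la_i)$. This is condition (iv) of Theorem \ref{tps}, and \eqref{tail} completes the proof.
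\end{proof}

By Lemma \ref{lsep}, the case $n=2$, $D=\Pi$ contains \eqref{old}. It needs neither PQD, nor log-concavity of $h^{-1}$, nor differentiability, nor any arrangement of $(\pb^*,\lab^*)$. The case $C=D=\Pi$, $k=1$ contains the comparison of \citet{bzz} for independent policies, as stated in \citet[Theorem 3.4]{das}.

The next theorem shows that the class $\CC_{n,k}$ cannot be enlarged, either for the severities or for the occurrences.

\begin{theorem}\label{tconv}
Let $1\leq k<n$. For any $n$-dimensional copula $C$, the following are equivalent:
\begin{itemize}
\item[\rm(a)] $C\in\CC_{n,k}$;
\item[\rm(b)] \eqref{new} holds for all admissible families and all parameters, when the copulas are $(C,\Pi)$;
\item[\rm(c)] \eqref{new} holds for all admissible families and all parameters, when the copulas are $(\Pi,C)$.
\end{itemize}
For $n=2$ and any pair $(C,D)$, \eqref{new} holds for all admissible families and all parameters if and only if $C$ and $D$ are Schur-concave.
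\end{theorem}
\begin{proof}
Since $\Pi\in\CC_{n,k}$, Theorem \ref{tmain} shows that (a) implies (b) and (c). For the converse, use the mixture of uniform laws
\begin{equation}\label{test}
X_\la\sim\la\,{\rm U}(0,1)+(1-\la)\,{\rm U}(1,2),\qquad0\leq\la\leq1.
\end{equation}
This family is admissible, and $\Fb(1;\la)=1-\la$.

Assume (b). Take $M=\{1,2\}$ and $\pb=\pb^*=(q,q,1,\ldots,1)$ with $0<q\leq1$. Let $\lab^*$ and $\lab$ agree outside $M$, with $(\la_1^*,\la_2^*)\maj(\la_1,\la_2)$. By Lemma \ref{lsep}(b), $(\pb^*,\lab^*)\dom(\pb,\lab)$. Hence, by \eqref{tail} at $x=1$ and \eqref{cond}, the function
\[
(1-q)^2K_C(0,0,\rb)+q(1-q)\big[K_C(z_1,0,\rb)+K_C(0,z_2,\rb)\big]+q^2K_C(z_1,z_2,\rb)
\]
is Schur-convex in $(z_1,z_2)$ for every $\rb$. The same argument applies to any pair of indices. Taking $q=1$ and using Lemma \ref{lmoa}(i), we find that $K_C$ is Schur-convex, and hence symmetric.

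Now drop the first term, divide by $q$, and let $q\to0$. It follows that $K_C(z_1,0,\rb)+K_C(z_2,0,\rb)$ is Schur-convex. So the continuous function $K_C(\cdot,0,\rb)$ is midpoint convex, and therefore convex. This proves (a).

Assume (c). Take $\lab=\lab^*=(1-q,1-q,0,\ldots,0)$, and let $\pb^*$ and $\pb$ agree outside $M=\{1,2\}$, with $(p_1^*,p_2^*)\maj(p_1,p_2)$. Again $(\pb^*,\lab^*)\dom(\pb,\lab)$. At $x=1$ we obtain the same function as above, with $(z_1,z_2,\rb)=\pb$, and (a) follows in the same way.

With $q=1$, neither argument depends on the other copula. Thus, for any pair $(C,D)$, the validity of \eqref{new} forces $K_C$ and $K_D$ to be Schur-convex. For $n=2$, this says that $C$ and $D$ are Schur-concave, which is sufficient by Theorem \ref{tmain}.
\end{proof}

For $n\geq3$, the condition on the margins is a real restriction.

\begin{example}
If $n\geq3$ and $C\in\CC_{n,1}$, the bivariate margins of $C$ are concave in each argument. Consider a bivariate Student copula with $\nu$ degrees of freedom and correlation $\varrho\in(-1,1)$. Its partial derivative in $v_1$ is
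\[
t_{\nu+1}\bigg((y-\varrho x)\sqrt{\frac{\nu+1}{(1-\varrho^2)(\nu+x^2)}}\bigg),\qquad x=t_\nu^{-1}(v_1),\quad y=t_\nu^{-1}(v_2),
\]
where $t_\nu$ is the Student distribution function. The derivative of this expression in $x$ has the sign of $-\varrho\nu-xy$, which is positive for suitable $x$ and $y$. So, for $n\geq3$, $k=1$ and independent occurrences, \eqref{new} fails for some admissible model under every non-degenerate Student copula. It always holds under an equicorrelated Gaussian copula with $\varrho\geq0$.
\end{example}

The proof of Theorem \ref{tconv} uses common policies that need not be arranged with the others. The next example shows that the copula assumptions behind \eqref{old} are insufficient for $n=3$, even when both portfolios are completely arranged.

\begin{example}\label{ex3}
Let $f(v)=v(1-v)^2$. Since $|f'|\leq1$, both $v\pm f(v)/\sqrt2$ are distribution functions on $[0,1]$. With $g_i=(1-v_i)^2$, the function
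\[
C(\bs v)=\frac12\prod_{i=1}^3\Big(v_i+\frac{f(v_i)}{\sqrt2}\Big)+\frac12\prod_{i=1}^3\Big(v_i-\frac{f(v_i)}{\sqrt2}\Big)=v_1v_2v_3\Big[1+\frac{g_1g_2+g_1g_3+g_2g_3}{2}\Big]
\]
is therefore a symmetric copula. We have $C\geq\Pi$, so its bivariate margins are PQD. For fixed $v_1+v_2$ and $v_3$, its derivative with respect to $y=v_1v_2$ is
\[
v_3\Big[1+\frac{g_1g_2+g_1g_3+g_2g_3}{2}+y\big((1-v_1)(1-v_2)-g_3\big)\Big]\geq0.
\]
Hence $C$ is Schur-concave. Take $D=\Pi$, the family \eqref{test}, and
\[
\pb=\pb^*=(1,0.1,0.1),\qquad\lab=(0.5,0.8,1),\qquad\lab^*=(0.5,0.9,0.9).
\]
Then $\lab^*\maj\lab$, and the parameters are oppositely ordered in both portfolios. However,
\[
\Pp(Y_{3:3}\leq1)=0.81\la_1+0.09\big[C(\la_1,\la_2,1)+C(\la_1,1,\la_3)\big]+0.01\,C(\lab)=0.4902,
\]
while the same formula gives $\Pp(Y^*_{3:3}\leq1)=0.4901615775$. Both values are exact, so $Y^*_{3:3}\lst Y_{3:3}$ fails.
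\end{example}

We next apply Theorem \ref{tmain} to the scale, proportional hazard rate and transmuted-G models considered by \citet{ntd}.

\begin{theorem}\label{tmod}
Let $C$ and $D$ be symmetric PDS copulas, or mixtures of such copulas. For a baseline distribution $F$ on $[0,\infty)$, suppose that one of the following holds:
\begin{itemize}
\item[\rm(i)] $\Fb(x;\la)=\Fb(\la x)$, $\la>0$, and $F$ has a decreasing density;
\item[\rm(ii)] $\Fb(x;\la)=[\Fb(x)]^\la$, $\la>0$;
\item[\rm(iii)] $\Fb(x;\la)=\Fb(x)(1-\la F(x))$, $-1\leq\la\leq1$.
\end{itemize}
Then $(\pb^*,\lab^*)\dom(\pb,\lab)$ implies $\bs Y^*\leq_k\bs Y$ for all $k=1,\ldots,n-1$.
\end{theorem}
\begin{proof}
In case (i), $\Fb$ is decreasing and convex. In cases (ii) and (iii), $\Fb(x;\la)$ is a decreasing exponential or affine function of $\la$. So each family is admissible, and Lemma \ref{lpds} and Theorem \ref{tmain} apply.
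\end{proof}

\begin{example}
Let the severities be Pareto, with $\Fb(x;\la)=x^{-\la}$ for $x\geq1$. Let $C$ be a Gumbel--Hougaard copula, and let $D$ be an equicorrelated Gaussian copula with $\varrho\geq0$. Take
\[
\pb=(0.4,0.1,0.1),\quad\lab=(1,2,4),\qquad\pb^*=(0.2,0.2,0.2),\quad\lab^*=(1,1,3).
\]
Here $\pb^*\maj\pb$, and Definition \ref{dorder}(iv) reduces to $2(t-3)_+\leq(t-2)_++(t-4)_+$. By Theorem \ref{tmod}, $Y^*_{3:3}\lst Y_{3:3}$ and $\bs Y^*\leq_2\bs Y$. The relation $\lab^*\wsup\lab$ fails. In fact, every severity in $\bs Y^*$ is stochastically at least as large as its counterpart in $\bs Y$.
\end{example}

Finally, we show that conditions (iii) and (iv) of Definition \ref{dorder} are jointly necessary if the comparison is to pass to sub-portfolios and the severities are upper tail independent.

\begin{theorem}\label{tpar}
Let $C,D\in\CC_{n,1}$, with $\Pp(V_1<\varepsilon,V_2<\varepsilon)=o(\varepsilon)$ as $\varepsilon\to0$. Let $p_1\geq\ldots\geq p_n$ and $\la_1\leq\ldots\leq\la_n$. Then conditions {\rm(iii)} and {\rm(iv)} of Definition \ref{dorder} hold with $M=\{1,\ldots,n\}$ if and only if
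\[
\max_{i\in S}Y_i^*\lst\max_{i\leq|S|}Y_i
\]
for every non-empty $S\subseteq\{1,\ldots,n\}$ and every admissible family whose index interval contains the parameters.
\end{theorem}
\begin{proof}
Assume (iii) and (iv). Put $l=|S|$ and $S'=\{1,\ldots,l\}$. Then $\pb^*_S\wsub\pb_{S'}$. The function
\[
t\mapsto\sum_{i\leq l}p_i(t-\la_i)_+-\sum_{i\in S}p_i^*(t-\la_i^*)_+
\]
is non-negative for $t\leq\la_l$ by (iv), and increasing for $t\geq\la_l$ by (iii). Hence $(\pb_S^*,\lab^*)\dom(\pb_{S'},\lab)$, and Theorem \ref{tmain} applies.

Conversely, let $g$ be non-negative, decreasing and convex on a compact interval containing the parameters. For small $\varepsilon>0$, the family $(1-\varepsilon g(\la))\,{\rm U}(0,1)+\varepsilon g(\la)\,{\rm U}(1,2)$ is admissible. The Bonferroni inequalities give
\[
\Pp\Big(\max_{i\in S}Y_i^*>1\Big)=\varepsilon\sum_{i\in S}p_i^*g(\la_i^*)+o(\varepsilon),
\]
and similarly for $\bs Y$. Thus $\sum_{i\in S}p_i^*g(\la_i^*)\leq\sum_{i\leq|S|}p_ig(\la_i)$. The choice $g=1$ gives (iii). The choice $g(\la)=(t-\la)_+$, with $S=\{1,\ldots,n\}$, gives (iv).
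\end{proof}

\section*{Conclusion}
For survival functions that are decreasing and convex in the parameter, and for parameters related by $\dom$, we compared the largest claims of two portfolios of any size in which the severities and the occurrences have copulas in $\CC_{n,1}$. This class is exact for either copula when the other is $\Pi$, and for both together when $n=2$. The classes $\CC_{n,k}$ play the same role for the order $\leq_k$ on the $k$ largest claims. For $n\geq3$ and two copulas that both differ from $\Pi$, we do not claim that the condition on the margins is necessary.

\end{document}
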